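\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the ADI error bound\\ behind fast spectral Poisson solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast spectral Poisson solver of Fortunato and Townsend rests on an error
bound for the alternating direction implicit (ADI) method, valid for normal
matrices whose spectra lie in two disjoint real intervals of positive length.
We give a short proof of this bound, including the optimality of the elliptic
shifts and the constant $4$. Whereas the usual derivations pass through
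rational approximation of the sign function or an order-$J$ transformation of
elliptic functions, ours factors the ADI error function with the addition
formula for $\dn$ and never leaves the real periods. With an elementary
eigenvalue estimate, it follows that the discretized homogeneous Dirichlet
problem on the square, with $n^2$ unknowns, is solved to tolerance $\epsilon$
in $\mathcal{O}(n^2\log n\log(1/\epsilon))$ exact arithmetic operations. A
second argument, free of elliptic functions, gives
$\mathcal{O}(n^d\log n\log(1/\epsilon))$ operations in the Euclidean norm for
both the square ($d=2$) and the cube ($d=3$).
\end{abstract}

\section{Introduction}
Consider the Dirichlet problem
\begin{equation}\label{eq:Poisson}
u_{xx}+u_{yy}=f \ \text{ in } [-1,1]^2,\qquad u=0 \ \text{ on the boundary}.
\end{equation}
Fortunato and Townsend~\cite{FT} found a spectral discretization
of~\eqref{eq:Poisson} with $n^2$ unknowns that the ADI method solves in $n^2$
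operations, up to logarithmic factors. Their main
theorem~\cite[Thm.~2.1]{FT} concerns Sylvester equations with normal matrices
and real, separated spectra. It says that $J$ iterations with explicit shifts
leave a relative error of at most the Zolotarev number $Z_J$, and it bounds
$Z_J$. The proof there changes variables and quotes the rest from the
literature on Zolotarev's problems. This leaves a natural question:
\begin{quote}
\centering Can the theorem be read off directly from the formula for the shifts?
\end{quote}
In section~\ref{sec:ADI} we show that it can.

The extremal problem was solved by Zolotarev~\cite{Zolotarev}. Its use for ADI
goes back to Jordan and Wachspress (see~\cite{LW,Wachspress} and
also~\cite{Lebedev}). The derivations that we know first construct an
equioscillating rational function that links elliptic functions of two
different moduli. This is done with a transformation of order
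$J$~\cite{Akhiezer,Kennedy} or, most briefly, by tiling a rectangle and applying
Schwarz reflection~\cite[Sec.~2]{Bogatyrev}. To reach the theorem from these
constructions one must still (i) invoke an alternation theorem, (ii) pass from
approximation of the sign function to the ratio problem, (iii) identify the
zeros and poles with the shifts, and (iv) estimate the new modulus. Step (iv) is
due to Beckermann and Townsend~\cite[Thm.~3.1, Cor.~3.2]{BT}, who corrected a
product formula of Lebedev by combining Akhiezer's tables with a chain of Gauss
and Landen transformations.

We start from the shifts instead. Our model is the identity
$|\cos u-\cos v|=2|\sin\frac{u+v}{2}\sin\frac{u-v}{2}|$, which turns a
polynomial with Chebyshev nodes as its zeros into a product of equally spaced
translates of one periodic function. The addition formula for $\dn$ does the
same to the ADI error function. Periodicity then gives equioscillation, and the
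value at one point gives the bound. A count of signs gives optimality, even
among complex rational functions. There is no second modulus, conformal map, or
sign approximation problem, and we assume no theorem of approximation theory.
The individual devices are old: multiplying theta products over roots of unity
is Jacobi's, and counting signs is the method of Chebyshev and de la Vall\'ee
Poussin. What we offer is the short route through them.

The analysis of the solver in~\cite{FT} also needs eigenvalue bounds, which are
obtained there from Gershgorin's theorem and computer algebra. Knook, Olver, and
Papadopoulos~\cite{KOP} derive bounds of this type from known $hp$ finite
element estimates. We take the same variational view and prove the two
inequalities that are needed in a few lines.

The remainder is arranged as follows. Section~\ref{sec:ADI} states and proves
the ADI theorem. Section~\ref{sec:Square} deduces the complexity of the solver
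on the square. Section~\ref{sec:Cube} treats the square and cube together by the
Douglas--Rachford iteration. The eigenvalue bounds are in
Appendix~\ref{app:Eig}. We do not treat the cylinder, the solid sphere, or
Neumann and Robin conditions, for which~\cite{FT} relies on numerical
observations and states no theorem. Theorem and equation numbers from~\cite{FT}
refer to the 2017 preprint. As there, arithmetic is exact and a shift is
evaluated at unit cost.

\section{The ADI method with elliptic shifts}\label{sec:ADI}
Let $A,B,F\in\mathbb{C}^{n\times n}$ and $AX-XB=F$. Given shifts $p_j$ and
$q_j$, the ADI method~\cite{PR} sets $X_0=0$ and, for $0\le j\le J-1$, solves
\begin{equation}\label{eq:ADI}
\begin{aligned}
X_{j+1/2}(B-p_jI)&=F-(A-p_jI)X_j,\\
(A-q_jI)X_{j+1}&=F-X_{j+1/2}(B-q_jI).
\end{aligned}
\end{equation}
We keep the labels of~\cite{FT} for the two hypotheses.
\begin{enumerate}
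\item[P1.] \emph{Both $A$ and $B$ are normal.}
\item[P2.] \emph{We have $\sigma(A)\subset[a,b]$ and $\sigma(B)\subset[c,d]$,
where the real intervals are disjoint, $a<b$, and $c<d$.}
\end{enumerate}
(Positive length is implicit in~\cite{FT}, since the map $T$ below requires four
distinct endpoints.) Let $\mathcal{R}_J$ be the set of nonzero quotients of
complex polynomials of degree at most $J$, and define
\[
Z_J([a,b],[c,d])=\inf_{s\in\mathcal{R}_J}
\frac{\sup_{z\in[a,b]}|s(z)|}{\inf_{z\in[c,d]}|s(z)|}.
\]
The minimizer found below is real, so allowing only real coefficients gives the
same number. We write $K(\lambda)$ for the complete elliptic integral of the
first kind with modulus $\lambda$, and
$\mu(\lambda)=\frac{\pi}{2}K(\sqrt{1-\lambda^2})/K(\lambda)$.

\begin{theorem}[{\cite[Thm.~2.1]{FT}}]\label{thm:Main}
Assume P1 and P2, and let $J\ge1$. Put
\[
\gamma=\frac{|c-a||d-b|}{|c-b||d-a|},\qquad
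\alpha=2\gamma-1+2\sqrt{\gamma^2-\gamma},\qquad
\kappa=\sqrt{1-1/\alpha^2},
\]
and let $T$ be the M\"obius transformation that takes $-\alpha,-1,1,\alpha$ to
$a,b,c,d$. With the shifts
\begin{equation}\label{eq:Shifts}
p_j=T(-z_j),\qquad q_j=T(z_j),\qquad
z_j=\alpha\dn\!\Big(\frac{2j+1}{2J}K(\kappa),\kappa\Big),
\end{equation}
the iteration~\eqref{eq:ADI} satisfies
\[
\|X-X_J\|_2\le Z_J\|X\|_2,\qquad
Z_J=Z_J([a,b],[c,d])\le
4\left[\exp\left(\frac{\pi^2}{4\mu(1/\sqrt\gamma)}\right)\right]^{-2J}.
\]
\end{theorem}

The data are well defined. The four differences in $\gamma$ have the same sign,
so $\gamma$ is the cross-ratio of $a,b,c,d$, and
$\gamma-1=(b-a)(d-c)/((c-b)(d-a))>0$. Hence $\alpha>1$. Also
$\gamma=(\alpha+1)^2/(4\alpha)$, which is the cross-ratio of
$-\alpha,-1,1,\alpha$. Thus $T$ exists.

\subsection{Standard formulas for the Jacobi functions}
All Jacobi functions have modulus $\kappa$ and real arguments. Write
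$\kappa'=1/\alpha$, $K=K(\kappa)$, $K'=K(\kappa')$, and $\nu=e^{-\pi K'/K}<1$.
The function $\dn$ is even and $2K$-periodic, and it decreases strictly from $1$
to $\kappa'$ on $[0,K]$. We use three other textbook facts, none of which
involves $J$. The first is the addition formula~\cite[(22.8.3)]{NIST}
\begin{equation}\label{eq:Addition}
\dn(s\pm t)=\frac{\dn s\,\dn t\mp\kappa^2\sn s\,\cn s\,\sn t\,\cn t}
{1-\kappa^2\sn^2\!s\,\sn^2\!t}.
\end{equation}
The second is the set of product expansions~\cite[Sec.~22.5]{WW}. With
$x=\pi s/(2K)$ and $\zeta=e^{2\mathrm{i}x}$,
\begin{equation}\label{eq:Products}
\begin{gathered}
\sn s=\frac{2\nu^{1/4}\sin x}{\sqrt\kappa}
\prod_{k\ge1}\left|\frac{1-\nu^{2k}\zeta}{1-\nu^{2k-1}\zeta}\right|^2,\qquad
\cn s=\frac{2\nu^{1/4}\cos x}{\sqrt{\kappa/\kappa'}}
\prod_{k\ge1}\left|\frac{1+\nu^{2k}\zeta}{1-\nu^{2k-1}\zeta}\right|^2,\\
\dn s=\sqrt{\kappa'}
\prod_{k\ge1}\left|\frac{1+\nu^{2k-1}\zeta}{1-\nu^{2k-1}\zeta}\right|^2.
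\end{gathered}
\end{equation}
The third is Gauss's identity $\mu(2\sqrt\lambda/(1+\lambda))=\mu(\lambda)/2$
for $0<\lambda<1$~\cite[Tab.~XXI]{Akhiezer}. It serves only to translate
notation: at $\lambda=1/\alpha$ it gives
\begin{equation}\label{eq:Nome}
\mu(1/\sqrt\gamma)=\frac{\mu(1/\alpha)}{2}=\frac{\pi K}{4K'},
\qquad\text{so}\qquad
\exp\left(\frac{\pi^2}{4\mu(1/\sqrt\gamma)}\right)=\frac1\nu .
\end{equation}

\subsection{Factoring the error function}
Define
\[
R(z)=\prod_{j=0}^{J-1}\frac{z-z_j}{z+z_j},\qquad m=R(\alpha),\qquad
y_\ell=\alpha\dn(\ell K/J)\quad(0\le\ell\le J).
\]
Then $\alpha=y_0>z_0>y_1>\dots>z_{J-1}>y_J=1$, and in particular $m>0$.

\begin{lemma}\label{lem:Factor}
We have $|R|\le m$ on $[1,\alpha]$, with equality at every $y_\ell$. Moreover,
$m\le2\nu^J$.
\end{lemma}

\begin{proof}
Let $g(u)=\kappa\,|\sn(u/2)\cn(u/2)|/\dn(u/2)$. Taking $s=(u+v)/2$ and
$t=(u-v)/2$ in~\eqref{eq:Addition} gives
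\begin{equation}\label{eq:Split}
\left|\frac{\dn u-\dn v}{\dn u+\dn v}\right|=g(u+v)\,g(u-v).
\end{equation}
Multiplying out~\eqref{eq:Products} at $s=u/2$ gives
\begin{equation}\label{eq:g}
g(u)=\nu^{1/2}\,|1-w|\prod_{k\ge1}
\left|\frac{1-\nu^{4k}w}{1-\nu^{4k-2}w}\right|^2,
\qquad w=\zeta^2=e^{\mathrm{i}\pi u/K},
\end{equation}
so $g$ has period $2K$. Put $u_j=(2j+1)K/(2J)$ for $j\in\mathbb{Z}$. Since
$z_j=\alpha\dn u_j$ and $-u_j=u_{-j-1}$, \eqref{eq:Split} shows that
\[
h(u):=|R(\alpha\dn u)|=\prod_{j=-J}^{J-1}g(u+u_j).
\]
These $2J$ translates are spaced $K/J$ apart and fill one period of $g$. Hence
$h$ has period $K/J$, and $|R(y_\ell)|=h(\ell K/J)=h(0)=m$.

As $h$ is also even, it takes all of its values on $[0,u_0]$. There
$z=\alpha\dn u$ lies in $[z_0,\alpha]$, where each factor $(z-z_j)/(z+z_j)$ is
nonnegative and increasing in $z$. Thus $h\le R(\alpha)=m$, that is, $|R|\le m$
on $[1,\alpha]$.

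Finally, the numbers $w_j=e^{\mathrm{i}\pi u_j/K}$, $-J\le j<J$, are the roots
of $w^{2J}=-1$, so $\prod_j(1-tw_j)=1+t^{2J}$ for every $t$. By~\eqref{eq:g},
\[
m=\prod_{j=-J}^{J-1}g(u_j)
=2\nu^J\prod_{k\ge1}\left(\frac{1+\nu^{8kJ}}{1+\nu^{(8k-4)J}}\right)^2
\le2\nu^J.\qedhere
\]
\end{proof}

\subsection{Verifying that the shifts are optimal}
Because $R(-z)=1/R(z)$, Lemma~\ref{lem:Factor} gives $|R|\ge1/m$ on
$[-\alpha,-1]$. So $R$ achieves the ratio $m^2$, and we now check that nothing
does better.

\begin{lemma}\label{lem:Optimal}
$Z_J([1,\alpha],[-\alpha,-1])=m^2$.
\end{lemma}

\begin{proof}
Suppose that $P/Q\in\mathcal{R}_J$, in lowest terms, has a smaller ratio. After
scaling $P$, we have $|P|<m|Q|$ on $[1,\alpha]$ and $m|P|>|Q|$ on
$[-\alpha,-1]$. Write $R=U/V$ with $U=\prod_j(z-z_j)$ and $V=\prod_j(z+z_j)$.
On the real line,
\[
H=|P|^2V^2-|Q|^2U^2
\]
is a real polynomial of degree at most $4J$. We have $|U|=m|V|\ne0$ at $y_\ell$
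and $|V|=m|U|\neq0$ at $-y_\ell$, while $U(z_j)=V(-z_j)=0$. Therefore
\[
H(-y_\ell)>0,\qquad H(-z_j)\le0,\qquad H(y_\ell)<0,\qquad H(z_j)\ge0.
\]
List these points as $x_0<\dots<x_{4J+1}$. They interlace, and $x_{2J}=-y_J$ is
followed by $x_{2J+1}=y_J$. Hence $(-1)^iH(x_i)\ge0$ for all $i$, strictly for
$i=0$. It follows that
\[
\sum_{i=0}^{4J+1}\frac{H(x_i)}{\prod_{k\ne i}(x_i-x_k)}<0.
\]
By Lagrange interpolation this sum is the coefficient of $x^{4J+1}$ in $H$,
which is zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
The M\"obius map $S(z)=T(-z)$ is a homeomorphism of $\mathbb{R}\cup\{\infty\}$.
It takes $\alpha,1,-1,-\alpha$ to $a,b,c,d$, so it takes $[1,\alpha]$ onto
$[a,b]$ and $[-\alpha,-1]$ onto $[c,d]$. Composition with $S$ permutes
$\mathcal{R}_J$. Thus $Z_J=m^2\le4\nu^{2J}$ by the two lemmas, and
by~\eqref{eq:Nome} this is the stated bound on $Z_J$.

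Since $p_j=S(z_j)\in[a,b]$ and $q_j=S(-z_j)\in[c,d]$, the systems
in~\eqref{eq:ADI} are nonsingular. Substituting $F=AX-XB$ into them and
eliminating $X+X_{j+1/2}$ gives
\[
X-X_{j+1}=(A-q_jI)^{-1}(A-p_jI)\,(X-X_j)\,(B-p_jI)^{-1}(B-q_jI).
\]
Hence $X-X_J=r(A)\,X\,(1/r)(B)$ with $r(z)=\prod_j(z-p_j)/(z-q_j)$. The
functions $r\circ S$ and $R$ have the same zeros and poles, so $r\circ S=CR$ for
a constant $C\neq0$. By P1 and P2, $\|r(A)\|_2\le|C|m$ and
$\|(1/r)(B)\|_2\le m/|C|$. Therefore
$\|X-X_J\|_2\le m^2\|X\|_2=Z_J\|X\|_2$.
\end{proof}

The last display in the proof of Lemma~\ref{lem:Factor}, squared, is the product
formula of~\cite[Thm.~3.1]{BT}. From~\eqref{eq:Nome} and
$\mu(\lambda)\le\log(4/\lambda)$~\cite[(19.9.5)]{NIST} we also get
$Z_J\le4\exp(-\pi^2J/\log(4\alpha))$. So the relative error is at most
$\epsilon\in(0,1)$ when
\begin{equation}\label{eq:Count}
J\ge\log(4\alpha)\log(4/\epsilon)/\pi^2 .
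\end{equation}
As $4\alpha<16\gamma$, this implies the iteration count
in~\cite[(2.9)]{FT}.\footnote{For symmetric intervals, \cite[(2.8)]{FT} has
$\log(4b/a)$ where the theorem gives $2\log(4b/a)$. This is why our count in
Theorem~\ref{thm:Square} is about twice the one printed
in~\cite[Sec.~3.3]{FT}. Neither Theorem~\ref{thm:Main} nor the order of the
complexity is affected.}

\section{The spectral Poisson solver on the square}\label{sec:Square}

\subsection{The ultraspherical discretization}
We recall the discretization of~\cite[Sec.~3]{FT}. Let $C_0,C_1,\dots$ be the
orthonormal polynomials for the weight $1-x^2$ on $[-1,1]$. Put
$\psi_j=(1-x^2)C_j$ and $\omega_j=\sqrt{(j+1)(j+2)}$. The ultraspherical
differential equation~\cite[Tab.~18.8.1]{NIST} reads
\begin{equation}\label{eq:ODE}
\psi_j''=-\omega_j^2C_j .
\end{equation}
The coefficient of $C_i$ in $\psi_j$ is $M_{ij}=\int_{-1}^1\psi_i\psi_j\,dx$.
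This is symmetric in $i,j$ and vanishes for $i>j+2$, so
$M=(M_{ij})_{0\le i,j<n}$ is pentadiagonal. The three-term recurrence for the
$C_j$ gives its entries in $\mathcal{O}(n)$ operations.

Take $u=\sum_{i,j<n}X_{ij}\psi_i(y)\psi_j(x)$ in~\eqref{eq:Poisson}, and let $F$
hold the coefficients of $C_i(y)C_j(x)$ in $f$ for $i,j<n$. Matching these
coefficients gives $-MXW^2-W^2XM=F$, where
$W=\diag(\omega_0,\dots,\omega_{n-1})$. Equivalently,
\begin{equation}\label{eq:Sylvester}
-GY-YG=W^{-1}FW^{-1},\qquad G=W^{-1}MW^{-1},\qquad Y=WXW.
\end{equation}
The matrix $-G$ is the one called $\tilde A$ in~\cite{FT}.

\subsection{Counting the operations}
\begin{theorem}\label{thm:Square}
Let $n\ge2$ and $0<\epsilon\le1/2$. Given $F$, the ADI method applied
to~\eqref{eq:Sylvester}, with the shifts~\eqref{eq:Shifts} for
$[-1,-1/(18n^4)]$ and $[1/(18n^4),1]$ and with
$J=\lceil\log(72n^4)\log(4/\epsilon)/\pi^2\rceil$, returns $Y_J$ such that
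$\|Y-Y_J\|_2\le\epsilon\|Y\|_2$. It takes
$\mathcal{O}(n^2\log n\log(1/\epsilon))$ operations.
\end{theorem}

\begin{proof}
The matrices $A=-G$ and $B=G$ are real symmetric, and by Lemma~\ref{lem:Eig}
their spectra lie in the stated intervals. So P1 and P2 hold with
$\alpha=18n^4$, and~\eqref{eq:Count} gives the error bound. Since $p_j<0<q_j$,
each system in~\eqref{eq:ADI} has, up to sign, a positive definite pentadiagonal
matrix. Banded Cholesky factorization solves it for $n$ right-hand sides in
$\mathcal{O}(n^2)$ operations.
\end{proof}

As in~\cite{FT}, the error is measured on the symmetrized equation. Since
$(\|W\|_2\|W^{-1}\|_2)^2\le n^2$, the tolerance $\epsilon/n^2$ gives relative
error $\epsilon$ in $X$ itself. If the input and output are to be Chebyshev
coefficients, one adds banded changes of basis and $\mathcal{O}(n)$
Chebyshev--Legendre transforms, each costing
$\mathcal{O}(n(\log n)^2\log(1/\epsilon))$ operations~\cite{TWO}. In either case
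the total is $\mathcal{O}(n^2(\log n)^2\log(1/\epsilon))$, as stated
in~\cite{FT}.

\section{A solver on the square and cube without elliptic functions}\label{sec:Cube}
If only the order of the complexity is wanted, then Lemma~\ref{lem:Eig} is
enough and section~\ref{sec:ADI} can be skipped. We use the iteration of Douglas
and Rachford~\cite{DR} with geometrically spaced parameters, an idea already
present in~\cite{PR,DR}. In this section $d\ge2$ is a fixed dimension.

For an $n\times n$ matrix $E$, let $E_i$ denote $E$ acting on the $i$th index of
a tensor in $\mathbb{C}^{n^d}$. The discretization of section~\ref{sec:Square}
on $[-1,1]^d$ is $-\sum_iW_i^2\prod_{k\ne i}M_k\,\mathbf{x}=\mathbf{f}$. With
$L=G^{-1}$ and $\mathbf{y}=W_1\cdots W_d\,\mathbf{x}$, it becomes
\begin{equation}\label{eq:Tensor}
(L_1+\dots+L_d)\,\mathbf{y}=\mathbf{b},\qquad
\mathbf{b}=-\prod_{i=1}^dL_iW_i^{-1}\,\mathbf{f}.
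\end{equation}
Start from $\mathbf{v}=0$. A \emph{sweep} consists of the updates
\begin{equation}\label{eq:DR}
\mathbf{v}\leftarrow\mathbf{v}+\tau\prod_{i=1}^d(I+\tau L_i)^{-1}
\Big(\mathbf{b}-\sum_{i=1}^dL_i\mathbf{v}\Big),\qquad
\tau=2^{-1},2^{-2},\dots,2^{-N},
\end{equation}
where $N=\lceil\log_2(18dn^4)\rceil$.

\begin{theorem}\label{thm:Cube}
Let $n\ge2$ and $0<\epsilon\le1/2$. Given $\mathbf{f}$, after
$\lceil3\log(1/\epsilon)\rceil$ sweeps we have
$\|\mathbf{y}-\mathbf{v}\|\le\epsilon\|\mathbf{y}\|$ in the Euclidean norm of
$\mathbb{C}^{n^d}$. For fixed $d$, this takes
$\mathcal{O}(n^d\log n\log(1/\epsilon))$ operations.
\end{theorem}

\begin{proof}
The $L_i$ have a common orthonormal eigenbasis, and their eigenvalues lie in
$[1,18n^4]$ by Lemma~\ref{lem:Eig}. Fix a basis vector with eigenvalues
$\lambda_1,\dots,\lambda_d$, and put $t=\tau\sum_i\lambda_i$. An update
multiplies the corresponding component of $\mathbf{y}-\mathbf{v}$ by
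\[
1-\frac{t}{\prod_i(1+\tau\lambda_i)}\in[0,\,1-te^{-t}],
\]
because the product lies between $t$ and $e^t$. As
$2\le\sum_i\lambda_i\le2^N$, some $\tau$ in the sweep has $1/2<t\le1$, and then
$te^{-t}>0.3$. So each sweep multiplies every component by at most
$0.7<e^{-1/3}$. Applying $L=G^{-1}$ or $(I+\tau L)^{-1}=(G+\tau I)^{-1}G$ to a
vector takes $\mathcal{O}(n)$ operations. Hence forming $\mathbf{b}$, and each
update, takes $\mathcal{O}(n^d)$.
\end{proof}

For the cube, this replaces the three nested ADI iterations
of~\cite[Sec.~5]{FT}, whose reported cost is
$\mathcal{O}(n^3(\log n)^3\log(1/\epsilon))$. We make no claim about rounding
errors or practical speed.

\appendix
\section{Bounding eigenvalues using the Cauchy--Schwarz inequality}\label{app:Eig}
The following lemma contains the enclosure $[1/(30n^4),1]$
of~\cite[App.~B]{FT}. Its proof consists of the standard arguments for the
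Poincar\'e inequality and the $L^2$ Markov inequality (see, for example,
\cite{Schwab}).

\begin{lemma}\label{lem:Eig}
For $n\ge1$, the matrix $G$ in~\eqref{eq:Sylvester} satisfies
$\sigma(G)\subset[1/(18n^4),1]$.
\end{lemma}

\begin{proof}
Let $v\in\mathbb{R}^n$ and $p=\sum_jv_j\psi_j/\omega_j$, so that $p(\pm1)=0$ and
$\deg p\le n+1$. Integration by parts and~\eqref{eq:ODE} give
$\int\psi_i'\psi_j'=\omega_j^2\delta_{ij}$. In the norm of $L^2(-1,1)$,
therefore,
\[
v^TGv=\|p\|^2,\qquad v^Tv=\|p'\|^2 .
\]
Integrating $p'$ from the nearer endpoint gives $p(x)^2\le(1-|x|)\|p'\|^2$, and
so $\|p\|^2\le\|p'\|^2$.

For the other direction, the Legendre polynomials satisfy
$\|P_k\|^2=1/(k+\frac12)$ and, by parts,
$\|P_k'\|^2=[P_kP_k']_{-1}^1=k(k+1)$. Expand $p$ in the orthonormal basis
$P_k/\|P_k\|$. The triangle and Cauchy--Schwarz inequalities give
\[
\|p'\|^2\le\|p\|^2\sum_{k=0}^{n+1}k\big(k+\tfrac12\big)(k+1)
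=\frac{(n+1)(n+2)^2(n+3)}{4}\,\|p\|^2\le18n^4\|p\|^2 .
\]
So every Rayleigh quotient of the symmetric matrix $G$ lies in $[1/(18n^4),1]$.
\end{proof}

\end{document}
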